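\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{question}{Question}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{How many samples can a non-Gaussian prior save when the best linear estimator is learned under Gaussian noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

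\begin{document}
\maketitle

\begin{abstract}
The best linear estimator for a linear inverse problem with $M$ measurements and $N$ unknowns can be learned from samples by least squares. If the prior and the noise are Gaussian, a small expected relative excess error $\varepsilon$ takes about $M/\varepsilon$ samples. We determine how far another prior can lower this number when the noise is Gaussian and the forward operator is injective. For every square-integrable prior, the leading coefficient $M$ drops by at most $g(\kappa)N+8$. Here $\kappa$ is the condition number of the whitened forward operator, and the function $g$ is explicit and optimal. For denoising in white noise, the largest saving in high dimensions is $g(1)=(5\sqrt5-11)/2\approx 9\%$. The underlying error bound is non-asymptotic. It applies once the sample size is a large multiple of $M$, where the multiple depends only on $\kappa$ and on the strength of the signal. For priors with finite fourth moments, the same coefficient is a local asymptotic minimax lower bound for all rules that learn a linear estimator without knowing the prior, the forward operator, or the noise covariance.
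\end{abstract}

\noindent 2020 Mathematics Subject Classification.\quad 62J05, 62H12, 62C20

\section{Introduction}

We wish to estimate a random parameter $X\in\R^N$ from the data
\[
Y=AX+Z\in\R^M .
\]
Throughout, $A$ is injective, and the noise $Z$ is a centered Gaussian vector that is independent of $X$ and has an invertible covariance matrix $C_{ZZ}$. The prior, that is, the law of $X$, is arbitrary, except that $C_{XX}=\E XX^\top$ must be finite and invertible. A prior together with $A$ and $C_{ZZ}$ is called a \emph{problem}. Let $C_{EE}$ be the matrix of second moments of the error of the linear minimum mean squared error (LMMSE) estimator. We measure the quality of a linear map $f$ by its relative excess error
\[
\cE(f)=\frac{\E_{X,Y}|f(Y)-X|^2}{\tr C_{EE}}-1 .
\]
Given $n\ge M$ independent copies $(X_i,Y_i)$ of $(X,Y)$, the least squares estimator $\hat f_n$ is the linear map that minimizes $\sum_i|f(Y_i)-X_i|^2$. Let $n(\varepsilon)$ be the smallest sample size from which on $\E\,\cE(\hat f_n)\le\varepsilon$.

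Holler \cite{holler} shows that for a centered Gaussian prior
\begin{equation}\label{eq:benchmark}
\E\,\cE(\hat f_n)=\frac{M}{n-M-1},\qquad n(\varepsilon)=\lceil M/\varepsilon\rceil+M+1 .
\end{equation}
He uses \eqref{eq:benchmark} as a benchmark for his sub-Gaussian upper bounds, and he finds that it also predicts the error of a learned image denoiser well. It is not clear, however, whether the benchmark limits what is possible. For a non-Gaussian prior, the regression of $X$ on $Y$ is in general nonlinear and heteroscedastic, and heteroscedasticity can help least squares. We therefore ask two questions.

\begin{question}[Most favorable prior]\label{q1}
For small $\varepsilon$, how far below $M/\varepsilon$ can the choice of the prior push $n(\varepsilon)$?
\end{question}

\begin{question}[Tails and other learning rules]\label{q2}
Can more samples be saved by using another learning rule, or by asking for success only with some fixed probability?
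\end{question}

\subsection{The most favorable prior}

Let $\kappa$ be the ratio of the largest to the smallest singular value of $C_{ZZ}^{-1/2}A$. Let $C_{YY}=\E YY^\top$, and let $d=\tr(AC_{XX}A^\top C_{YY}^{-1})\in(0,N)$ be the number of degrees of freedom of the signal. We define
\begin{equation}\label{eq:g}
g(\kappa)=\max_{0\le s\le1}\frac{\kappa^2s^2(1-s^2)}{(1+\kappa s)^2},
\qquad
\tau=\frac{\kappa^2M^2}{nd}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for every problem and every $n\ge M$,
\begin{equation}\label{eq:intro}
\E\,\cE(\hat f_n)\ \ge\ \frac{M-\Delta-8-CM\tau^{1/6}}{n},\qquad 0\le\Delta\le g(\kappa)N .
\end{equation}
Here $C$ is an absolute constant, and $\Delta$ is an explicit function of $(A,C_{XX},C_{ZZ})$; see \eqref{eq:Delta}. The bound depends on the prior only through $C_{XX}$. If $\kappa$ and $M/d$ are bounded, the remainder is small as soon as $n$ is a large constant multiple of $M$.

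Both parts of \eqref{eq:intro} are sharp; see Theorem~\ref{thm:sharp}. For each $(A,C_{XX},C_{ZZ})$, some prior has leading coefficient at most $M-\Delta$. For each $\kappa$, mixtures of two centered Gaussians approach the coefficient $M-g(\kappa)N$ in high dimensions, with $n$ proportional to $M$. This answers Question~\ref{q1}.

The maximizer in \eqref{eq:g} solves $\kappa s^3+2s^2=1$. With the golden ratio $\varphi$, this gives
\[
g(1)=\varphi^{-5}=\frac{5\sqrt5-11}{2}=0.0901\ldots,\qquad g(4)=\frac13,\qquad 1-g(\kappa)\sim3\kappa^{-2/3}\quad(\kappa\to\infty).
\]
Thus, for denoising in white noise with large $M$ and $\varepsilon\ll d/M$, every prior requires at least $0.909\,M/\varepsilon$ samples, and for some priors $0.91\,M/\varepsilon$ samples suffice. Unlike the benchmark, the best case depends on $N$ and $A$. For ill-conditioned problems it can be an arbitrarily small fraction of the benchmark.

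The restriction to small $\tau$ cannot be removed; see Remark~\ref{rem:weak}. We do not determine the best case for large $\varepsilon$, and we have not optimized the exponent $1/6$.

\subsection{Tails and other learning rules}

We answer Question~\ref{q2} for priors with finite fourth moments, in the limit $n\to\infty$; see Theorem~\ref{thm:rules}. In every neighborhood of every such problem, each rule that returns a linear map has worst-case expected excess error at least $(M-\Delta-1/2-o(1))/n$. Up to a term of order $M^{5/6}$, the same coefficient is needed for any fixed probability of success. The neighborhoods let the prior, $A$ and $C_{ZZ}$ vary. If the given prior is symmetric, symmetric priors suffice. Otherwise the neighborhoods include priors that are not centered.

\subsection{Related work}

For a scalar response, the error formula in \eqref{eq:benchmark} is classical \cite{breiman}. Holler \cite[Section~4]{holler}, following \cite{rosset}, bounds the expected trace of the inverse whitened Gram matrix from below by $M/n$. Mourtada \cite[Corollary~1]{mourtada} proves the stronger bound $M/(n-M+1)$ and concludes that Gaussian designs are almost the easiest ones. These are the closest results that we know. They bound $\E\,\cE(\hat f_n)$ from below when the regression is linear and homoscedastic. Theorem~\ref{thm:sharp} shows that even the bound $M/n$ fails for inverse problems with general priors, and \eqref{eq:intro} is its sharp replacement.

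For a fixed law with finite fourth moments and $n\to\infty$, the error of least squares is governed by the sandwich covariance matrix \cite{white}. Upper bounds for misspecified regression are given in \cite{hsu,oliveira,mourtada}, and upper bounds for learning LMMSE estimators in \cite{alberti,buskulic}. We minimize the sandwich variance over all priors, and we show that the minimum remains a lower bound at finite $n$ under second moments alone.

Ghane, Akhtiamov and Hassibi \cite{ghane} compute the error of least squares denoisers for Gaussian signals when $n/M$ converges, and they suggest that Gaussianity is not needed. By Theorem~\ref{thm:sharp}, sub-Gaussianity is not enough for such universality, and the error can be smaller than the Gaussian one. By Theorem~\ref{thm:main}, in white noise and for small $\tau$, the excess error cannot be smaller by more than about $9\%$.

Two devices in our proofs come from elsewhere. The integration by parts in Lemma~\ref{lem:mean} is the one behind the estimator of Efron and Morris \cite{efron}. The prior in Theorem~\ref{thm:sharp}\,i) is built from the measurement that Fuchs and Caves \cite{fuchs} use to attain the fidelity of two quantum states.

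\subsection{Outline}

Section~\ref{sec:prelim} normalizes the problem. Section~\ref{sec:ls} compares least squares with the empirical Wiener filter. Section~\ref{sec:expected} proves \eqref{eq:intro}, Section~\ref{sec:sharp} constructs the extremal priors, and Section~\ref{sec:tails} treats Question~\ref{q2}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. For a random matrix $B$, we put $\Var B=\E\|B-\E B\|_F^2$. The letter $C$ denotes absolute constants, and $\gamma=M/n$.

\subsection{Normalization}

Replacing $Y$ by $C_{ZZ}^{-1/2}Y$, or $(A,X)$ by $(A/t,tX)$, changes none of $\cE(\hat f_n)$, $\kappa$ and $d$. We therefore assume that $C_{ZZ}=I$ and $\|A\|_2=1$. Let $L$ be the symmetric $M\times M$ matrix that equals $(AA^\top)^{-1/2}$ on the range of $A$ and the identity on its orthogonal complement. Then $I\preceq L\preceq\kappa I$ and $|LAx|=|x|$. Estimating $X$ thus amounts to estimating $V=AX$ in the norm $|L\,\cdot\,|$. We define
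\[
S=C_{YY},\qquad R=I-S^{-1},\qquad K=S^{-1/2}L,\qquad U=S^{-1/2}V .
\]
Then $\E UU^\top=R$, the matrix $R$ has rank $N$ and trace $d$, and the LMMSE estimate of $V$ is $RY$. Its weighted error is
\[
F=L(V-RY)=K^\top U-LRZ .
\]
We abbreviate
\[
m=\tr C_{EE}=\E|F|^2=\tr(L^2R),\qquad b=\E|K^\top U|^2=\tr\bigl(L^2(R-R^2)\bigr),
\]
and note that $b\le m$ and $d\le m$. The quantity in \eqref{eq:intro} is
\begin{equation}\label{eq:Delta}
\Delta=\frac{db-\|RK\|_*^2}{m}.
\end{equation}
Since $RK=\E UU^\top K$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:nuclear}
\|RK\|_*\le\E|U||K^\top U|\le\sqrt{db}.
\end{equation}
In particular, $\Delta\ge0$. We will also use the relations
\begin{equation}\label{eq:tau}
\kappa^2\gamma\le\tau,\qquad\kappa^2M\gamma=\tau d\le\tau m .
\end{equation}

\subsection{Random matrices}

We need three standard facts. Let $n\ge12M$.
\begin{itemize}
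\item[(R1)] If $w_1,\dots,w_n$ are independent, centered, isotropic and $\rho$-sub-Gaussian vectors of dimension at most $2M$, then $\E\|n^{-1}\sum_iw_iw_i^\top-I\|_2^8\le C_\rho\gamma^4$, where $C_\rho$ depends only on $\rho$.
\item[(R2)] A standard Gaussian $M\times M$ matrix $Z_1$ satisfies $\E\|Z_1\|_2^8\le CM^4$.
\item[(R3)] The pseudoinverse of a standard Gaussian $(n-M)\times M$ matrix $Z_2$ satisfies $\Prob(\sqrt n\|Z_2^+\|_2\ge4t)\le t^{-10}$ for $t\ge1$.
\end{itemize}
The first two follow by integrating the tail bounds in \cite[Theorems~4.6.1 and~4.4.5]{vershynin}. The third follows from \cite[Proposition~10.4]{halko}.

\section{The least squares problem}\label{sec:ls}

Let $\bV$, $\bZ$ and $\bY=\bV+\bZ$ be the $n\times M$ matrices whose rows are the samples of $V$, $Z$ and $Y$. Almost surely $\bY$ is injective, and $A\hat f_n(y)=\hat\Theta^\top y$ with $\hat\Theta=(\bY^\top\bY)^{-1}\bY^\top\bV$. Since $\E YF^\top=0$,
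\begin{equation}\label{eq:excess}
m\,\cE(\hat f_n)=\|S^{1/2}(\hat\Theta-R)L\|_F^2 .
\end{equation}
We compare $\hat\Theta$ with the empirical Wiener filter $\hat R$, which is defined by
\[
\hat S=I+\bV^\top\bV/n,\qquad\hat R=I-\hat S^{-1}.
\]
In this section, $n\ge12M$ and $\bV$ is fixed, so that expectations refer to $\bZ$ alone. All constants are independent of $\bV$. This uniformity is what later removes the need for moment assumptions.

Multiplying $\bV$ and $\bZ$ from the left by an orthogonal matrix changes neither $\hat\Theta$ nor the law of $\bZ$. We may therefore assume that the first $M$ rows of $\bV$ form the matrix $\sqrt n(\hat S-I)^{1/2}$ and that the other rows vanish. We split $\bZ$ into blocks $Z_1,Z_2$ in the same way. With $s=\hat R^{1/2}$ and $c=\hat S^{-1/2}$, we put
\[
\Phi=\begin{pmatrix}I&Z_1/\sqrt n\\0&Z_2/\sqrt n\end{pmatrix},\qquad
W=\Phi^\top\Phi,\qquad
O=\begin{pmatrix}s\\c\end{pmatrix},\qquad
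O_\perp=\begin{pmatrix}c\\-s\end{pmatrix},
\]
and we define $G=O^\top WO$ and $\Xi=O^\top(W-I)O_\perp$. The matrix $(O,O_\perp)$ is orthogonal. Hence $\|G^{-1}\|_2\le\|W^{-1}\|_2$, and both $\|G-I\|_2$ and $\|\Xi\|_2$ are at most $\|W-I\|_2$.

\begin{lem}[Representation]\label{lem:rep}
We have
\begin{equation}\label{eq:rep}
\bY^\top\bY/n=\hat S^{1/2}G\hat S^{1/2},\qquad\hat\Theta-\hat R=c\,G^{-1}\Xi\,s .
\end{equation}
Moreover, $\E W=I$, $\E\|W-I\|_2^8\le C\gamma^4$ and $\E\|W^{-1}\|_2^4\le C$.
\end{lem}

\begin{proof}
The identities follow from $\bY=\sqrt n\,\Phi O\hat S^{1/2}$ and $\bV-\bY\hat R=\sqrt n\,\Phi O_\perp s$. The nonzero blocks of $W-I$ are $Z_1/\sqrt n$, its transpose, and $\bZ^\top\bZ/n-I$. Thus $\E W=I$, and (R1) and (R2) give the first moment bound. The matrix $\Phi$ has the left inverse
\[
\begin{pmatrix}I&-Z_1Z_2^+\\0&\sqrt n\,Z_2^+\end{pmatrix},
\]
so that $\|W^{-1}\|_2^{1/2}\le1+(\|Z_1\|_2+\sqrt n)\|Z_2^+\|_2$. Since $Z_1$ and $Z_2$ are independent, (R2) and (R3) give the second moment bound.
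\end{proof}

\begin{lem}[Conditional mean]\label{lem:mean}
We have $\E\hat\Theta-\hat R=\hat S^{-1}J$ for a matrix $J$ with $\|J\|_2\le C\gamma$.
\end{lem}

\begin{proof}
Let $Q=(\bY^\top\bY)^{-1}$, so that $\hat\Theta=I-Q\bY^\top\bZ$. The derivative of $QY_i$ with respect to the $(i,j)$ entry of $\bZ$ is
\[
(1-Y_i^\top QY_i)Qe_j-QY_iY_i^\top Qe_j .
\]
Its norm is at most $2\|Q\|_2$, which is integrable by Lemma~\ref{lem:rep}. Its sum over $i$ is $(n-M-1)Qe_j$. Gaussian integration by parts thus yields $\E\hat\Theta=I-(n-M-1)\E Q$.

If an orthogonal matrix $B$ commutes with $\hat S$, then $\diag(B^\top,I)\bY B$ has the same law as $\bY$, and so $B$ commutes with $\E Q$. Taking for $B$ the reflections in the eigenspaces of $\hat S$, we see that $\E Q$ commutes with $\hat S$. By \eqref{eq:rep}, it follows that $n\E Q=\hat S^{-1}\E G^{-1}$. The claim holds with $J=I-\frac{n-M-1}{n}\E G^{-1}$, because $\E G=I$ implies
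\[
\|\E G^{-1}-I\|_2=\|\E(G-I)G^{-1}(G-I)\|_2\le C\gamma .\qedhere
\]
\end{proof}

\begin{lem}[Conditional variance]\label{lem:var}
Let $P$ satisfy $0\preceq P\preceq2I$ and $\hat S^{1/2}P\hat S^{1/2}\preceq S$. Then
\[
n\Var(S^{1/2}\hat\Theta L)\ge\tr(P)\tr(L^2\hat R^2)+\tr(P\hat S^{-1})\tr\bigl(L^2(\hat R-\hat R^2)\bigr)-(4+CM\sqrt\gamma)\tr(L^2\hat R).
\]
\end{lem}

\begin{proof}
Let $P'=sL^2s$, so that $\tr P'=\tr(L^2\hat R)$. By \eqref{eq:rep} and the assumption on $P$, the variance in question is at least $\Var(B_0+B_1)$, where
\[
B_0=P^{1/2}\,\Xi\,sL,\qquad B_1=P^{1/2}(G^{-1}-I)\,\Xi\,sL .
\]
Lemma~\ref{lem:rep} gives $\E B_0=0$, $\E\|B_0\|_F^2\le C\gamma\tr P'$ and $\E\|B_1\|_F^2\le C\gamma^2\tr P'$. Hence
\[
\Var(B_0+B_1)\ge\E\|B_0\|_F^2-C\gamma^{3/2}\tr P' .
\]
With $H=\bZ^\top\bZ/n-I$, we have $\Xi=(cZ_1^\top c-sZ_1s)/\sqrt n-cHs$. The two summands are uncorrelated, since the first is odd in $\bZ$ and the second is even. We use the identities $\E Z_1BZ_1^\top=\tr(B)I$ and $\E Z_1BZ_1=B^\top$, and, for symmetric $B$, the identity $n\E HBH=\tr(B)I+B$. They yield
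\begin{align*}
n\E\|B_0\|_F^2={}&\tr(Ps^2)\tr(P's^2)+\tr(Pc^2)\tr(P'c^2)-2\langle cPs,sP'c\rangle\\
&+\tr(Pc^2)\tr(P's^2)+\langle cPc,sP's\rangle .
\end{align*}
The third term is at least $-4\tr P'$, and the last term is nonnegative. The first and fourth terms add up to $\tr(P)\tr(L^2\hat R^2)$. The second term equals $\tr(P\hat S^{-1})\tr(L^2(\hat R-\hat R^2))$.
\end{proof}

\section{Expected mean squared error}\label{sec:expected}

\subsection{The empirical Wiener filter}

From now on $\bV$ is random. We define
\[
\hat\Sigma=S^{-1/2}\hat SS^{-1/2}=I-R+\frac1n\sum_{i=1}^nU_iU_i^\top,\qquad
D=S^{1/2}(\hat R-R)L=(I-\hat\Sigma^{-1})K .
\]
Then $\E\hat\Sigma=I$, and $\cB=\E\|D\|_F^2$ is the excess error of the empirical Wiener filter. It is finite because $0\preceq\hat R\preceq I$.

Under second moments alone, $\hat\Sigma$ need not be close to $I$, so we cannot linearize $D$. Instead, we show that samples with large $|U_i|$ cause a bias, and that the remaining samples cause a variance.

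\begin{lem}[Bias caused by large samples]\label{lem:bias}
We have
\[
\E\Bigl[\frac{|U|^2}{n+|U|^2}\,UU^\top\Bigr]\preceq\E\hat\Sigma^{-1}-I+\frac2nR .
\]
\end{lem}

\begin{proof}
Fix $v\in\R^M$. Let $J_i=I+U_iU_i^\top/n$ and $y_i=U_iU_i^\top v$. The vector $J_i^{-1}y_i=y_i/(1+|U_i|^2/n)$ is bounded. Its mean is $\bar y=R'v$ for a matrix $R'$ with $0\preceq R'\preceq R$, so that $|\bar y|^2\le v^\top Rv$. We put $t_i=J_i^{-1}y_i-\bar y$ and $t=n^{-1}\sum_it_i$, and calculate
\begin{align*}
v^\top(\E\hat\Sigma^{-1}-I)v&=\E\,v^\top(\hat\Sigma-I)\hat\Sigma^{-1}(\hat\Sigma-I)v\\
&\ge\E\bigl[2t^\top(\hat\Sigma-I)v-t^\top\hat\Sigma t\bigr]\\
&=n^{-1}\E\bigl[2t_1^\top y_1-t_1^\top(J_1-R/n)t_1\bigr]\\
&\ge n^{-1}\E\bigl[y_1^\top J_1^{-1}y_1-\bar y^\top J_1\bar y\bigr].
\end{align*}
The first step uses $\E\hat\Sigma=I$. The second completes a square. The third holds because the pairs $(t_i,U_iU_i^\top-R)$ are independent and centered. In the fourth we drop $R/n$ and insert the definition of $t_1$. Finally, $n^{-1}y_1^\top J_1^{-1}y_1=|U_1|^2(U_1^\top v)^2/(n+|U_1|^2)$ and $\E J_1\preceq2I$.
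\end{proof}

\begin{lem}[Variance caused by small samples]\label{lem:small}
Let $0<\theta\le1/8$, and suppose that $p=\Prob(|U|^2>\theta n)\le\theta$. Then
\[
n\cB\ge\frac{1-3\theta}{(1+8\theta)^3}\Bigl(\bigl(\E\bigl[|U||K^\top U|\,\mathbf 1_{\{|U|^2\le\theta n\}}\bigr]\bigr)^2-4m\Bigr).
\]
\end{lem}

\begin{proof}
Call $U_i$ small if $|U_i|^2\le\theta n$. Let $\E_0$ be the expectation with respect to the law of $U$ given that it is small. We put
\[
R_0=\E_0UU^\top\preceq2R,\qquad\Omega=\E_0(UU^\top-R_0)KK^\top(UU^\top-R_0).
\]
We condition on the set of indices of the small samples and on the values of all other samples. We write $\E'$ for the conditional expectation and $k$ for the number of small samples. Then $\hat\Sigma=\Gamma+H$, where $\Gamma=\E'\hat\Sigma\succeq0$ and $H$ is the sum of the matrices $H_i=(U_iU_i^\top-R_0)/n$ over the small samples. The $H_i$ are conditionally independent and centered, and
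\[
\|H_i\|_2\le\theta,\qquad\E'H^2=\sum_i\E'H_i^2\preceq2\theta I .
\]

\emph{A test matrix.} Let $\Psi=(\Gamma^2+8\theta I)^{-1}$, $T_i=\Psi H_iK$ and $T=\sum_iT_i$. Put $a=kn^{-2}\tr(\Psi\Omega)$. Since $\hat\Sigma D=(\Gamma-I)K+HK$ and $\E'T=0$, we have
\begin{equation}\label{eq:test}
\E'\langle\hat\Sigma T,D\rangle=a=\E'\|\Gamma T\|_F^2+8\theta\,\E'\|T\|_F^2 .
\end{equation}

\emph{The norm of $\hat\Sigma T$.} In the expansion of $\E'\|HT\|_F^2$, every term in which some index occurs only once vanishes. Consequently,
\[
\E'\|HT\|_F^2\le\sum_i\E'\|H_iT_i\|_F^2+\sum_{i\ne j}\E'\bigl[\|H_iT_j\|_F^2+\langle H_iT_j,H_jT_i\rangle\bigr]+\|\E'HT\|_F^2 .
\]
The first sum is at most $\theta^2\E'\|T\|_F^2$. The second is at most $2\sum_{i\ne j}\E'\|H_iT_j\|_F^2\le4\theta\,\E'\|T\|_F^2$. The last term is at most $2\theta\,\E'\|T\|_F^2$, because $\langle B,\E'HT\rangle=\E'\langle HB,T\rangle$ and $\E'\|HB\|_F^2\le2\theta\|B\|_F^2$ for every fixed $B$. Similarly,
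\[
2\E'\langle\Gamma T,HT\rangle=2\sum_i\E'\langle\Gamma T_i,H_iT_i\rangle\le\theta\,\E'\|\Gamma T\|_F^2+\theta\,\E'\|T\|_F^2 .
\]
Together these bounds give $\E'\|\hat\Sigma T\|_F^2\le(1+\theta)a$. By \eqref{eq:test} and the Cauchy--Schwarz inequality, $\E'\|D\|_F^2\ge a/(1+\theta)$.

\emph{Averaging over the large samples.} For $x\ge0$ and $0<\eta\le1$,
\[
(1+\eta)^2-(3+\eta-2x)(x^2+\eta)=(x-1)^2(2x+1-\eta)\ge0 .
\]
With $\eta=8\theta$, this shows that $(1+8\theta)^2(k/n)\Psi\succeq3(k/n)I-2\Gamma$. The right-hand side has mean $(1-3p)I$. Hence $n\cB\ge(1-3\theta)(1+8\theta)^{-3}\tr\Omega$. It remains to note that
\[
\tr\Omega=\E_0|U|^2|K^\top U|^2-\|R_0K\|_F^2\ge\bigl(\E_0|U||K^\top U|\bigr)^2-4m,
\]
where we used $R_0^2\preceq4R$.
\end{proof}

\begin{prop}[Error of the empirical Wiener filter]\label{prop:wiener}
If $\tau\le8^{-6}$ and $\cB\le2\gamma m$, then
\[
n\cB\ge\|RK\|_*^2-4m-C\tau^{1/6}dm .
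\]
\end{prop}

\begin{proof}
Let $\theta=\tau^{1/6}$. Markov's inequality gives $\Prob(|U|^2>\theta n)\le\gamma/\theta\le\theta$. By Lemma~\ref{lem:bias} and \eqref{eq:tau},
\[
\frac\theta2\,\E\bigl[|K^\top U|^2\,\mathbf 1_{\{|U|^2>\theta n\}}\bigr]\le-\E\langle K,D\rangle+\frac{2m}n\le\kappa\sqrt{M\cB}+\frac{2m}n\le C\theta^3m .
\]
The Cauchy--Schwarz inequality and \eqref{eq:nuclear} now give
\[
\E\bigl[|U||K^\top U|\,\mathbf 1_{\{|U|^2\le\theta n\}}\bigr]\ge\|RK\|_*-C\theta\sqrt{dm}.
\]
We insert this into Lemma~\ref{lem:small} and use $\|RK\|_*\le\sqrt{dm}$.
\end{proof}

\subsection{The largest possible saving}

The function $g$ enters through the following inequality.

\begin{lem}\label{lem:g}
If the random pair $(l,c)$ takes finitely many values in $[1,\kappa]\times[0,1)$, then
\[
\Var(lc)\le g(\kappa)\,\E[l^2]\,\E\Bigl[\frac1{1-c^2}\Bigr].
\]
\end{lem}

\begin{proof}
Write $w=1/(1-c^2)$, so that $w-1=c^2w$. Choose an upper bound $\bar c<1$ for $c$ such that $1/(1-\bar c^2)>\kappa/\sqrt{g(\kappa)}$. By compactness, the ratio $\Var(lc)/(\E l^2\,\E w)$ attains a maximum $\lambda$ over the probability measures on $[1,\kappa]\times[0,\bar c]$. Suppose that $\lambda>g(\kappa)$. For a maximizer, put $a=\E lc>0$, $\alpha=\E l^2$, $\beta=\E w$ and $\mu=\lambda\alpha$. Differentiating in the direction of a point mass shows that
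\[
h(l,c)=(lc-a)^2-\mu(w-\beta)-\lambda\beta l^2\le0
\]
on the whole rectangle. Since $\E h=0$, we have $h=0$ on the support of the maximizer. We show that this support consists of two points.

Because the variance is positive, the support contains points with $lc<a$ and points with $lc>a$. On the set $\{lc\le a\}$, the function $h$ has its unique maximum at $(1,0)$. Hence $(1,0)$ belongs to the support, and all other points of the support satisfy $lc>a$.

Consider such a point. Since $c>0$, we have $\partial_ch\ge0$ there, that is, $l(lc-a)\ge\mu cw^2$. Hence $w\le l/\sqrt\mu\le\kappa/\sqrt\lambda$, which implies $c<\bar c$ and $\partial_ch=0$. This equation and the equation $h(l,c)=h(1,0)$ give
\begin{equation}\label{eq:kkt}
lc(lc-a)=\mu w(w-1),\qquad lc(lc-2a)\ge\mu(w-1).
\end{equation}
Moreover, $w-1=c^2w\le lc/\sqrt\mu$ on the entire support, and so $\beta-1\le a/\sqrt\mu$. Subtracting the relations in \eqref{eq:kkt}, we obtain
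\[
a\,lc\le\mu(w-1)^2\le\sqrt\mu\,lc\,(w-1).
\]
Therefore $w\ge\beta$, and $h(l,c)=0$ yields $(lc-a)^2\ge\lambda\beta l^2$. It follows that $l\,\partial_lh=2lc(lc-a)-2\lambda\beta l^2>0$, which forces $l=\kappa$.

The function $c\mapsto\partial_ch(\kappa,c)$ is strictly concave. If the support contained two points with $l=\kappa$ and $c>0$, this function would vanish at both and, by Rolle's theorem, between them. This is impossible. Thus the maximizer has some mass $q$ at one point $(\kappa,c)$ and mass $1-q$ at $(1,0)$. With $s=\sqrt{1-c^2}$, the Cauchy--Schwarz inequality gives
\[
\lambda=\frac{q(1-q)\kappa^2c^2}{(q\kappa^2+1-q)(1-q+q/s^2)}\le\frac{\kappa^2(1-s^2)}{(\kappa+1/s)^2}\le g(\kappa),
\]
a contradiction.
\end{proof}

\begin{prop}\label{prop:Delta}
We have $\Delta\le g(\kappa)N$.
\end{prop}

\begin{proof}
Let $(l_i,u_i)$ and $(r_j,v_j)$ be orthonormal eigensystems of $L$ and $R$. For $r_j>0$, we give the point $(l_i,\sqrt{1-r_j})$ the probability $r_j(u_i^\top v_j)^2/d$. Then
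\[
b=d\,\E l^2c^2,\qquad\tr(RK)=d\,\E lc,\qquad m=d\,\E l^2,\qquad N=d\,\E\frac1{1-c^2}.
\]
Since $\|RK\|_*\ge\tr(RK)\ge0$, Lemma~\ref{lem:g} yields $m\Delta\le d^2\Var(lc)\le g(\kappa)mN$.
\end{proof}

\subsection{Main result}

\begin{thm}[Lower bound for every prior]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ be injective, let the noise be Gaussian, and let $C_{XX}$ and $C_{ZZ}$ be finite and invertible. Then $0\le\Delta\le g(\kappa)N$, and for all $n\ge M$,
\[
\E\,\cE(\hat f_n)\ge\frac{M-\Delta-8-CM\tau^{1/6}}{n}.
\]
\end{thm}

\begin{proof}
The bounds on $\Delta$ were proved above. For large $C$, the remaining claim is trivial unless $\tau$ is below a small absolute constant, which we now assume. In particular, $n\ge12M$. We may also assume that $\E\,\cE(\hat f_n)\le\gamma$. By \eqref{eq:excess}, we have $m\,\E\,\cE(\hat f_n)=\mathcal M+\mathcal V$, where
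\[
\mathcal M=\E\bigl\|S^{1/2}(\E[\hat\Theta\mid\bV]-R)L\bigr\|_F^2,\qquad\mathcal V=\E\Var(S^{1/2}\hat\Theta L\mid\bV).
\]

\emph{Bound for $\mathcal M$.} We have $S^{1/2}\hat S^{-1}=S^{-1/2}-DL^{-1}$. Lemma~\ref{lem:mean} and \eqref{eq:tau} therefore give
\[
\sqrt{\mathcal M}\ge\sqrt\cB-C\gamma\kappa(\sqrt M+\sqrt\cB)\ge(1-C\tau)\sqrt\cB-C\sqrt{\tau\gamma m}.
\]
Since $\mathcal M\le\gamma m$ and $\tau$ is small, we obtain first $\cB\le2\gamma m$ and then $\mathcal M\ge\cB-C\sqrt\tau\,\gamma m$. By Proposition~\ref{prop:wiener},
\begin{equation}\label{eq:M}
n\mathcal M\ge\|RK\|_*^2-4m-C\tau^{1/6}Mm .
\end{equation}

\emph{Bound for $\mathcal V$.} Let $P_0=\hat S^{-1/2}S\hat S^{-1/2}$, and obtain $P$ from $P_0$ by replacing each eigenvalue $x$ with $\min(x,2)$. Then $P$ is admissible in Lemma~\ref{lem:var}, and $P\succeq2I-P_0^{-1}$. Jensen's inequality gives $\E\hat S^{-1}\succeq S^{-1}$. Hence $\E\tr(L^2\hat R)\le m$ and
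\[
\E\tr P\ge2M-\E\tr\hat\Sigma=M,\qquad\E\tr(P\hat S^{-1})\ge2\E\tr\hat S^{-1}-\tr S^{-1}\ge M-d .
\]
Both $\tr P$ and $\tr(P\hat S^{-1})$ lie in $[0,2M]$. Since $\|(\hat R-R)L\|_F\le\|D\|_F$, we also have, for $j=1,2$,
\[
\E\bigl|\tr(L^2\hat R^j)-\tr(L^2R^j)\bigr|\le2\kappa\sqrt{M\cB}\le3\sqrt\tau\,m .
\]
As $\tr(L^2R^2)=m-b$, Lemma~\ref{lem:var} yields
\begin{equation}\label{eq:V}
n\mathcal V\ge M(m-b)+(M-d)b-4m-C\sqrt\tau\,Mm .
\end{equation}
The leading terms in \eqref{eq:M} and \eqref{eq:V} add up to $Mm-db+\|RK\|_*^2=(M-\Delta)m$.
\end{proof}

\begin{cor}[Number of samples]\label{cor:samples}
There is an absolute constant $c_0>0$ such that, for every problem and every $\eta\in(0,1)$,
\[
n(\varepsilon)\ge\frac{(1-\eta)M-\Delta-8}{\varepsilon}\qquad\text{whenever}\qquad0<\varepsilon\le\frac{c_0\eta^7d}{\kappa^2M}.
\]
\end{cor}

\begin{proof}
We may assume that $x=(1-\eta)M-\Delta-8$ is positive. Let $n=\lceil(x+\eta M/3)/\varepsilon\rceil$. Then $\tau\le3c_0\eta^6$. For small $c_0$, we have $n\ge M$, $\varepsilon\le\eta/3$ and $C\tau^{1/6}\le\eta/3$. Theorem~\ref{thm:main} gives $n\,\E\,\cE(\hat f_n)\ge x+2\eta M/3>n\varepsilon$, and hence $n(\varepsilon)>n$.
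\end{proof}

\begin{rem}[Weak signals]\label{rem:weak}
For large $\tau$, no lower bound of order $M/n$ holds. Let $A=C_{ZZ}=I$ and $0<\beta\le1$. Let $X$ have the law $\mathcal N(0,\beta I/p)$ with probability $p$, and let it be zero otherwise, so that $C_{XX}=\beta I$. Fix $n\ge12M$. With probability at least $1-np$, all $X_i$ vanish, in which case $\hat f_n=0$ and $\cE(\hat f_n)=\beta$. By Lemma~\ref{lem:rep}, $\E[\cE(\hat f_n)\mid\bV]$ is bounded uniformly in $\bV$ and $p$. Therefore
\[
\lim_{p\to0}\E\,\cE(\hat f_n)=\beta\le\frac2\tau\cdot\frac Mn .
\]
\end{rem}

\section{Most favorable priors}\label{sec:sharp}

Let $\zeta=S^{-1/2}Y=U+S^{-1/2}Z$, and let $\cI=\zeta F^\top$. This random matrix is centered, and the normal equations give
\begin{equation}\label{eq:normal}
m\,\cE(\hat f_n)=\|\bar G^{-1}\bar\cI\|_F^2,\qquad\bar G=\frac1n\sum_{i=1}^n\zeta_i\zeta_i^\top,\qquad\bar\cI=\frac1n\sum_{i=1}^n\zeta_iF_i^\top .
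\end{equation}
Suppose that $X$ has finite fourth moments, and put $\Lambda=\E\|\cI\|_F^2=\E|\zeta|^2|F|^2$. When we expand this product, the terms that are odd in $Z$ vanish, and
\begin{gather*}
\E|S^{-1/2}Z|^2|LRZ|^2=(M-d)(m-b)+2\|RK\|_F^2,\\
\E(U^\top S^{-1/2}Z)(U^\top KLRZ)=\|RK\|_F^2 .
\end{gather*}
Collecting terms, we find
\begin{equation}\label{eq:Lambda}
\Lambda=Mm-db+\E|U|^2|K^\top U|^2-2\|RK\|_F^2 .
\end{equation}
Since $\|RK\|_F^2=\tr(L^2R^2(I-R))\le m/4$, it follows from \eqref{eq:nuclear} that
\begin{equation}\label{eq:Lambdalow}
\Lambda/m\ge M-\Delta-1/2 .
\end{equation}

\begin{lem}\label{lem:upper}
Let $X$ be centered, let $\xi=C_{XX}^{-1/2}X$ be $\rho$-sub-Gaussian, and let $n\ge12M$. Then $n\,\E\,\cE(\hat f_n)\le\Lambda/m+C'M\sqrt\gamma$, where $C'$ depends only on $\rho$ and $\|S\|_2$.
\end{lem}

\begin{proof}
Let $w=(\xi,Z)$ and $\delta=\|n^{-1}\sum_iw_iw_i^\top-I\|_2$. We can write $\zeta=B_1w$ and $F=B_2w$, where $B_1B_1^\top=I$, $B_1B_2^\top=0$ and $\|B_2\|_F^2=m$. Hence $\|\bar G-I\|_2\le\delta$ and $\|\bar\cI\|_F\le\delta\sqrt m$. By \eqref{eq:rep}, we have $\|\bar G^{-1}\|_2\le\|S\|_2\|W^{-1}\|_2$, and so
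\[
\|\bar G^{-1}\bar\cI-\bar\cI\|_F\le\|S\|_2\|W^{-1}\|_2\,\delta^2\sqrt m .
\]
By (R1) and Lemma~\ref{lem:rep}, the right-hand side has second moment at most $C'\gamma^2m$. Moreover, $\E\|\bar\cI\|_F^2=\Lambda/n\le C'\gamma m$. The claim follows from \eqref{eq:normal} and Minkowski's inequality.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}\hfill
\begin{itemize}
\item[i)] For every injective $A$ and all positive-definite $C_{XX}$ and $C_{ZZ}$, there is a symmetric prior on $2N$ points, with covariance matrix $C_{XX}$, such that
\[
\limsup_{n\to\infty}n\,\E\,\cE(\hat f_n)\le M-\Delta .
\]
\item[ii)] For every $\kappa\ge1$ and $\eta>0$, there is $N_0$ with the following property. For all $M\ge N\ge N_0$, there is a problem with condition number $\kappa$, whose prior is a mixture of two centered nondegenerate Gaussians, such that
\[
\E\,\cE(\hat f_n)\le\frac{(1+\eta)M-g(\kappa)N}{n}\qquad\text{for all }n\ge N_0M .
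\]
If $\kappa=1$ and $M=N$, this problem has $A=C_{ZZ}=I$.
\end{itemize}
\end{thm}

\begin{proof}
i) We have $U=B\xi$ with the injective matrix $B=S^{-1/2}AC_{XX}^{1/2}$, and $BB^\top=R$. Let $P_1=B^\top B$, $P_2=B^\top KK^\top B$ and
\[
T=P_1^{-1/2}\bigl(P_1^{1/2}P_2P_1^{1/2}\bigr)^{1/2}P_1^{-1/2}.
\]
Then $TP_1T=P_2$. The polar decomposition of $B$ shows that $\tr(TP_1)=\|K^\top BP_1^{1/2}\|_*=\|RK\|_*$. Let $(t_i,v_i)$ be an orthonormal eigensystem of $T$, and let $a_i=t_iv_i^\top P_1v_i>0$. Then $\sum_ia_i=\|RK\|_*$ and $(v_i^\top P_1v_i)(v_i^\top P_2v_i)=a_i^2$.

Put $p_i=a_i/\|RK\|_*$, and let $\xi$ take each of the values $\pm v_i/\sqrt{p_i}$ with probability $p_i/2$. Then $\xi$ is isotropic and bounded, and
\[
\E|U|^2|K^\top U|^2=\sum_ia_i^2/p_i=\|RK\|_*^2 .
\]
By \eqref{eq:Lambda}, we have $\Lambda/m\le M-\Delta$, and Lemma~\ref{lem:upper} applies.

ii) Let $s\in(0,1)$ be the maximizer in \eqref{eq:g}, and let $c=\sqrt{1-s^2}$. Put $N_2=\lfloor N/(1+\kappa s)\rfloor$ and $N_1=N-N_2$, and fix $p\in(0,1/2]$. Let $C_{ZZ}=I$, and let $A$ be $\diag(I_{N_1},\kappa^{-1}I_{N_2})$ followed by $M-N$ zero rows. We choose the diagonal matrix $C_{XX}$ such that
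\[
R=\diag\bigl((1-p^2)I_{N_1},\,s^2I_{N_2},\,0\bigr).
\]
Then $K=\diag(pI_{N_1},\kappa cI_{N_2},I)$. Let $\xi=(\sqrt\alpha\,\xi_1,\sqrt\beta\,\xi_2)$, where $\xi_1\in\R^{N_1}$ and $\xi_2\in\R^{N_2}$ are standard Gaussian, the variables $\xi_1$, $\xi_2$ and $(\alpha,\beta)$ are independent, and
\[
(\alpha,\beta)=\begin{cases}(1/p-1+p,\ p)&\text{with probability }p,\\(p,\ 1+p)&\text{with probability }1-p.\end{cases}
\]
Thus a rare class of signals lives mainly on the first block, and a common class mainly on the second. We have $\E\alpha=\E\beta=1$, $\E\alpha^2\le1/p$, $\E\beta^2\le1+p$ and $\E\alpha\beta\le2p$. Hence $\xi$ is isotropic, and
\begin{align*}
\E|U|^2|K^\top U|^2&\le\E\bigl(\alpha|\xi_1|^2+s^2\beta|\xi_2|^2\bigr)\bigl(p^2\alpha|\xi_1|^2+\kappa^2c^2s^2\beta|\xi_2|^2\bigr)\\
&\le\kappa^2c^2s^4N_2(N_2+2)+10\kappa^2pN^2 .
\end{align*}
Moreover, $d=(1-p^2)N_1+s^2N_2$, $b\ge\kappa^2c^2s^2N_2$ and $\|RK\|_F^2\ge\kappa^2c^2s^4N_2$. By \eqref{eq:Lambda},
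\[
\frac{M-\Lambda/m}{N}\ge\frac{\kappa^2c^2s^2N_1N_2-11\kappa^2pN^2}{N\bigl((1-p^2)N_1+\kappa^2s^2N_2\bigr)} .
\]
As $p\to0$ and $N\to\infty$, the right-hand side tends to $\kappa^2c^2s^2/(1+\kappa s)^2=g(\kappa)$. We fix $p$ such that it exceeds $g(\kappa)-\eta/2$ for all large $N$. The vector $\xi$ is $p^{-1/2}$-sub-Gaussian, and $\|S\|_2=\max(p^{-2},c^{-2})$. The constant $C'$ in Lemma~\ref{lem:upper} therefore depends only on $\kappa$ and $\eta$, and $C'\sqrt\gamma\le\eta/2$ if $N_0$ is large.
\end{proof}

\begin{rem}[Uniform noise]
The denoising experiment in \cite{holler} uses uniform noise. If the whitened noise has independent symmetric coordinates with finite fourth moments $\mu_i$, then \eqref{eq:Lambda} acquires the additional term $\sum_i(\mu_i-3)(S^{-1})_{ii}(RL^2R)_{ii}\ge-2m$. For a prior with finite fourth moments, \eqref{eq:normal}, the central limit theorem and Fatou's lemma then give
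\[
\liminf_{n\to\infty}n\,\E\,\cE(\hat f_n)\ge M-g(\kappa)N-5/2 .
\]
For images with $M=N=784$ pixels, the right-hand side exceeds $710$.
\end{rem}

\section{Tail bounds and arbitrary learning rules}\label{sec:tails}

In this section, $X$ has finite fourth moments, and $\mathcal G$ is a centered Gaussian matrix with the same covariance as $\cI$. The norm of $\mathcal G$ need not concentrate. We show that it nevertheless rarely falls much below the level given by \eqref{eq:Lambdalow}.

\begin{lem}\label{lem:tail}
Let $t>0$, and suppose that $y=M-\Delta-(30+2\sqrt t)M^{5/6}$ is positive. Then $\Prob(\|\mathcal G\|_F^2\le my)\le e^{-t}$.
\end{lem}

\begin{proof}
We have $\cI=\cI_1+\cI_2$, where
\begin{equation}\label{eq:split}
\cI_1=(UU^\top-R)K,\qquad\cI_2=S^{-1/2}ZU^\top K-UZ^\top RL-S^{-1/2}(ZZ^\top-I)RL .
\end{equation}
The two parts are uncorrelated, since $\E[\cI_2\mid U]=0$. By \eqref{eq:Lambda}, we have $\E\|\cI_2\|_F^2\ge Mm-db-m/4$.

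Let $\|B\|_F=1$. The inner products of $B$ with the three summands of $\cI_2$ have variances at most $m$, $m$ and $2m$, so that $\E\langle B,\cI_2\rangle^2\le12m$. Also, $\E|\langle B,UU^\top K\rangle|\le\E|B^\top U||K^\top U|\le\sqrt m$. If $\Pi$ is the orthogonal projection onto a subspace of $\R^{M\times M}$ of codimension $j\ge1$, these bounds and \eqref{eq:nuclear} give
\begin{align*}
\E\|\Pi\cI\|_F^2&\ge\bigl(\|RK\|_*-j\sqrt m\bigr)_+^2-m/4+(Mm-db-m/4)-12jm\\
&\ge m\bigl(M-\Delta-15j\sqrt M\bigr).
\end{align*}

Take $j=\lceil M^{1/3}\rceil$ and $x=M-\Delta-15j\sqrt M$. Then $y\le x\le M$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\cI/\sqrt m$. We have shown that $\sum_{i>j}\lambda_i\ge x$. Whether or not $\lambda_j\ge M/j$, it follows that $\sum_i\min(\lambda_i,M/j)\ge x$. We can thus choose $0\le a_i\le\min(\lambda_i,M/j)$ with $\sum_ia_i=x$, and then $\sum_ia_i^2\le M^2/j\le M^{5/3}$.

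There are independent standard Gaussian variables $z_i$ with $\|\mathcal G\|_F^2/m\ge\sum_ia_iz_i^2$. By \cite[Lemma~1]{laurent}, the event $\sum_ia_i(z_i^2-1)\le-2(t\sum_ia_i^2)^{1/2}$ has probability at most $e^{-t}$. Since $x-2\sqrt tM^{5/6}\ge y$, the claim follows.
\end{proof}

A \emph{learning rule} is a sequence of measurable maps that assign a linear estimator $\tilde f_n$ to $n$ samples. For a given problem and $\eta>0$, let $\mathcal N_\eta$ be the set of problems whose forward operator and noise covariance are within $\eta$ of the given ones, and whose prior has a density in $[1-\eta,1+\eta]$ with respect to the given prior.

\begin{thm}[Answer to Question~\ref{q2}]\label{thm:rules}
Fix a problem whose prior has finite fourth moments. For $t>0$, let $x_t=M-\Delta-(31+2\sqrt t)M^{5/6}$.
\begin{itemize}
\item[i)] The least squares estimator satisfies $\limsup_{n\to\infty}\Prob(\cE(\hat f_n)\le x_t/n)\le e^{-t}$.
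\item[ii)] For every learning rule and every $\eta>0$,
\[
\liminf_{n\to\infty}\ \sup_{\mathcal N_\eta}\ n\,\E\,\cE(\tilde f_n)\ge M-\Delta-\tfrac12,\qquad
\limsup_{n\to\infty}\ \inf_{\mathcal N_\eta}\ \Prob\bigl(\cE(\tilde f_n)\le x_t/n\bigr)\le e^{-t}.
\]
If the given prior is symmetric, $\mathcal N_\eta$ may be restricted to symmetric priors.
\end{itemize}
\end{thm}

\begin{proof}
The tail bounds are trivial if $x_t<0$. For their proof we may therefore assume that $y=x_t+M^{5/6}$ is positive. By \eqref{eq:normal} and the central limit theorem, $nm\,\cE(\hat f_n)$ converges in law to $\|\mathcal G\|_F^2$. Lemma~\ref{lem:tail} then gives i).

For ii), we use the local asymptotic minimax theorem \cite[Theorem~25.21]{vaart} in the following form. Consider paths $u\mapsto P_{u,h}$ that are differentiable in quadratic mean at $u=0$ and whose scores $h$ form a linear space. Suppose that a functional $\psi$ has derivative $\E[\cI h]$ along each path, and that the entries of $\cI$ lie in the $L^2$ closure of the scores. Let $\ell\ge0$ have closed, convex and symmetric sublevel sets. Then all estimators $T_n$ satisfy
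\begin{equation}\label{eq:lam}
\sup_{\mathcal H}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal H}\ \E_{P_{1/\sqrt n,h}}\,\ell\bigl(\sqrt n\,(T_n-\psi(P_{1/\sqrt n,h}))\bigr)\ge\E\,\ell(\mathcal G),
\end{equation}
where $\mathcal H$ runs over the finite sets of scores.

\emph{The paths.} Let $a$ be a bounded function with $\E a(X)=0$, let $B\in\R^{M\times N}$, and let $B'\in\R^{M\times M}$ be symmetric. We multiply the prior by $1+ua$, and we take the forward operator $A+uB$ and the noise covariance $I+2uB'$. For small $u$, this problem lies in $\mathcal N_\eta$. The path is differentiable in quadratic mean, with score
\[
h=a(X)+Z^\top BX+Z^\top B'Z-\tr B' .
\]
By \eqref{eq:split}, the entries of $\cI_2$ are scores of this form, and the entries of $\cI_1$ are $L^2$ limits of scores $a(X)$. Since $\cI_1$ is even in $X$, even functions $a$ suffice, and these preserve the symmetry of the prior.

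\emph{The functional.} Let $\Theta_*=C_{YY}^{-1}\E YX^\top$ represent the LMMSE estimator along the path. We put $\psi=S^{1/2}\Theta_*A^\top L$, where $S$, $A$ and $L$ belong to the given problem. Direct differentiation shows that $\E YY^\top$ and $\E YX^\top$ have the derivatives $\E[YY^\top h]$ and $\E[YX^\top h]$. Hence $\psi$ has the derivative
\[
\E\bigl[S^{-1/2}Y(X-\Theta_*^\top Y)^\top A^\top L\,h\bigr]=\E[\cI h].
\]

\emph{Conclusion.} Write $\tilde f_n(Y)=\tilde\Theta_n^\top Y$ and $T_n=S^{1/2}\tilde\Theta_nA^\top L$. The matrix $LA$ is an isometry, and $C_{YY}\to S$ and $\tr C_{EE}\to m$ along each path. Therefore
\[
m\,\cE(\tilde f_n)\ge(1-o(1))\|T_n-\psi\|_F^2
\]
under $P_{1/\sqrt n,h}$, with a deterministic $o(1)$. The first claim follows from \eqref{eq:lam} with $\ell=\|\cdot\|_F^2$ and from \eqref{eq:Lambdalow}. The second follows from \eqref{eq:lam} with $\ell=\mathbf 1_{\{\|\cdot\|_F^2>my\}}$ and from Lemma~\ref{lem:tail}, because $y>x_t$.
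\end{proof}

\end{document}
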